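# The Limits of Asking Each Labeler More: Optimal Distortion from Multiple Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labelers disagree, learning from their Bradley–Terry comparisons can lose a large factor of average utility. Gölz, Haghtalab and Yang showed that the optimal factor, or *distortion*, is $\frac\beta2\coth\frac\beta2$ at inverse temperature $\beta$ when each labeler answers one comparison. Their work left open the optimum for $d\ge2$ comparisons per labeler. We determine it in three response models. If the dependence between a labeler's answers is unknown, it is exactly $\frac\beta2\coth\frac\beta2$ for every $d$. If the answers come from a Plackett–Luce ranking, it is asymptotically $\beta/\ln\min\{\beta,d^2\}$, and it is $\beta/(\ln\beta+1+o(1))$ when the whole ranking is revealed. If the answers are independent, it is asymptotically $\max\{1,\beta/(2\ln d)\}$. The main lower bounds adapt a construction that Zhao, Dai and Awasthi used for post-training, in which one high-stakes group hides among groups that look the same.

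## 1 Introduction

Preference datasets usually contain many comparisons from each labeler, yet standard methods pool them and discard who said what. Pooling has a known price. Gölz, Haghtalab and Yang [GHY25] showed that maximal lotteries, which use only pooled win rates, have distortion $\frac\beta2\coth\frac\beta2$. They also showed that no rule does better if each labeler answers a single comparison. For $d\ge2$ comparisons, their lower bound covers only rules satisfying a probabilistic Condorcet loser criterion. Does it hold for all rules? If it does not, how much can be gained by asking each labeler more?

We answer both questions. The answer depends on how a labeler's responses are related to one another.

| A labeler's responses | Optimal distortion | Theorem |
|---|---|---|
| Unknown dependence, any $d$ | $\frac\beta2\coth\frac\beta2$ | 3.2 |
| Complete Plackett–Luce ranking | $\beta/(\ln\beta+1+o(1))$ | 3.3 |
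| $d$ comparisons from such a ranking | $(1+o(1))\,\beta/\ln\min\{\beta,d^2\}$ | 3.4 |
| $d$ independent comparisons | $(1+o(1))\max\{1,\beta/(2\ln d)\}$ | 3.5 |

So the linear barrier can be broken when the response model is known, but the gain is only logarithmic. No number of questions about a Plackett–Luce ranking gives constant distortion. With independent answers, constant distortion takes exponentially many questions in $\beta$.

The starting point is an idea from Zhao, Dai and Awasthi [ZDA25], who study post-training without any disagreement among labelers. They divide prompts into groups that the model cannot separate, and give each group its own favorite circuit. After the learner commits, they make a neglected group care intensely and leave the others nearly indifferent. This requires that the data not reveal the stakes. Accordingly, their theorems treat noiseless comparisons and Bradley–Terry noise with *linear* scores. Under the usual exponential scores, changing a labeler's stakes changes her answers.

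We show that the stakes of a *group* can still be hidden exactly. Once the favorite's utility exceeds a logarithmic threshold, raising it further changes the answers only slightly, and we cancel that change by moment matching. Our upper bounds show that the threshold cannot be lowered.

### 1.1 Related works

**Distortion of preference learning.** Siththaranjan et al. [SLH24] related RLHF with hidden context to the Borda count. Our model and the case $d=1$ are due to [GHY25]; see [HMP+26] for a survey. Alipour and Goyal [AG26] analyze classical voting rules under probabilistic voting and obtain guarantees linear in $\beta$. Brodkey, Tamez and Roth [BTR26] give groupwise guarantees. We know of no earlier sublinear guarantee for Plackett–Luce rankings over arbitrarily many alternatives, and of no earlier lower bound growing with $\beta$ that covers all rules when $d\ge2$.

**Social choice theory.** Distortion was introduced in [PR06]. The high-stakes group of [ZDA25] descends from a construction of Boutilier et al. [BCH+12]. Our rules use a variant of the stable lotteries of Cheng et al. [CJMW20], which Ebadian et al. [EKPS22] applied to noiseless distortion.

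**Polynomial methods.** The duality between moment matching and polynomial approximation is a standard tool for statistical lower bounds [WY16]. We also use the Chebyshev approximation of the OR function [NS94].

## 2 A formal perspective on repeated feedback

**Formal model.** There are $m\ge2$ alternatives. Each of $n$ labelers independently draws a utility vector $u\in[0,\beta]^m$ from an unknown population. She prefers $x$ to $y$ with probability $\sigma(u_x-u_y)$, where $\sigma(t)=1/(1+e^{-t})$. This is the model of [GHY25] with the inverse temperature absorbed into the utilities. The welfare of $x$ is $W(x)=\mathbb E\,u_x$.

Each labeler answers $d$ comparisons. A rule sees the answers, grouped by labeler, and returns a possibly random alternative $\hat x_n$. Its distortion is the supremum, over instances with nonzero welfare, of
$$\frac{\max_x W(x)}{\liminf_{n\to\infty}\mathbb E\,W(\hat x_n)}.$$
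Let $D(\beta,d)$ be the supremum over $m$ of the infimum of the distortion over rules. Rules may depend on $m$, $\beta$, $d$ and the response model.

**Response models.** We consider three joint laws for one labeler's answers given $u$.

- *Unknown dependence* ($D_{\rm any}$). Her potential answers have the marginals above. Their joint law is an unknown part of the instance.
- *Plackett–Luce* ($D_{\rm PL}$). She draws independent exponential clocks $\tau_x$ with rates $e^{u_x}$ and ranks the alternatives by increasing clock. All her answers follow this ranking.
- *Independent* ($D_{\rm ind}$). Every answer is a fresh draw, even when a pair is repeated.

We write $d=\infty$ when the rule sees the answer for every pair.

**Choosing the pairs.** Our upper bounds hold under passive sampling, where the compared alternatives are drawn independently from any fixed full-support distribution. Our lower bounds hold even if the rule chooses its questions adaptively. Each theorem is therefore valid under either convention.

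## 3 Limits of multiple comparisons

Every lower bound ends with the same step, in which the stakes are assigned after the rule has committed.

**Lemma 3.1.** *Suppose that instances $I_1,\dots,I_m$ generate identically distributed data. Suppose also that in $I_a$ we have $W(a)\ge H>0$, and $W(b)\le\ell$ for all $b\ne a$. Then every rule has distortion at least $(\ell/H+1/m)^{-1}$.*

*Proof.* Some $a$ is returned with probability at most $1/m$ for infinitely many $n$. For those $n$, the expected welfare in $I_a$ is at most $\ell+W(a)/m$. ∎

### 3.1 Warm-up: Unknown dependence

If only the marginals are known, additional comparisons do not help. The proof keeps the utilities of the hard instance in [GHY25] and couples the answers so that entire rankings are uninformative.

**Theorem 3.2.** *For every $\beta>0$ and $1\le d\le\infty$, we have $D_{\rm any}(\beta,d)=\frac\beta2\coth\frac\beta2$. This holds even if every labeler's answers are transitive.*

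*Proof.* The upper bound is from [GHY25], and is also the case $k=1$ of Proposition 4.2 below. For the lower bound, fix $a$ and $0<\eta\le1/m$. Define $\varepsilon\in(0,\beta]$ by
$$\tanh\frac\varepsilon2=\frac{\eta}{1-\eta}\tanh\frac\beta2 .$$
Every labeler orders the alternatives other than $a$ uniformly at random, and independently inserts $a$ as follows.

- A fraction $\eta$ have utility $\beta$ for $a$ and $0$ for the rest. They put $a$ first with probability $\sigma(\beta)$, and last otherwise. Let $h_j$ be the resulting probability of position $j$.
- The others have utility $0$ for $a$ and $\varepsilon$ for the rest. They put $a$ in position $j$ with probability $(1/m-\eta h_j)/(1-\eta)\ge0$.

A random labeler's ranking is uniform, whatever $a$ is. The second type therefore prefers $a$ to any given $b$ with probability $(1/2-\eta\sigma(\beta))/(1-\eta)=\sigma(-\varepsilon)$, so all marginals are correct. As $\eta\to0$,
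$$\frac{W(a)}{W(b)}=\frac{\eta\beta}{(1-\eta)\varepsilon}\to\frac\beta2\coth\frac\beta2 .$$
Apply Lemma 3.1 and let $m\to\infty$. ∎

### 3.2 Sharp bounds for known response models

In the other two models the adversary cannot choose the coupling. The optimum falls, but only by a logarithmic factor.

**Theorem 3.3.** *As $\beta\to\infty$,*
$$D_{\rm PL}(\beta,\infty)=\frac{\beta}{\ln\beta+1+o(1)}.$$

For the lower bound, we split the labelers into $m$ equal groups, each with its own favorite. An ordinary labeler values her favorite at $\ln\beta$ and everything else at $0$. Noise then puts about a $1/\beta$ fraction of the alternatives ahead of it. In the hidden group the favorite is worth almost $\beta$, and it is pushed down to the same position by random *decoys* of utility $\beta$. Up to the common factor $1/m$, an ordinary alternative earns $\ln\beta$ from its own group and $1$ from serving as a decoy. These are the two terms in the denominator.

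**A limited number of questions.** With $d$ comparisons, the rule learns only $O(d)$ moments of the probability that a favorite is beaten. These moments resolve probabilities down to about $d^{-2}$, so utilities above $2\ln d$ can be disguised.

**Theorem 3.4.** *Let $N=\min\{\beta,d^2\}$. As $N\to\infty$,*
$$D_{\rm PL}(\beta,d)=(1+o(1))\,\frac{\beta}{\ln N}.$$

**Theorem 3.5.** *As $d\to\infty$, uniformly in $\beta>0$,*
$$D_{\rm ind}(\beta,d)=(1+o(1))\max\Big\{1,\frac{\beta}{2\ln d}\Big\}.$$

In particular, for fixed $C>1$ and $\beta\to\infty$, the number of independent answers per labeler needed for distortion $C$ is $\exp((1+o(1))\beta/(2C))$. The proofs are in Appendix A.

## 4 Best-of-many feedback as a case study

The rule attaining Theorem 3.3 needs only to know which alternative a labeler ranks first in a small set. It is one instance of a template that gives all our upper bounds.

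A *score* assigns a bounded number $R_u(a,B)$ to each utility vector $u$, each set $B$ of $k+1$ alternatives, and each $a\in B$. We require $\sum_{a\in B}R_u(a,B)=0$. A score is *observable* if its population mean is a fixed linear combination of probabilities of answer patterns on at most $d$ specified comparisons. Write $\bar u_S$ for the average of $u$ over $S$.

**Lemma 4.1.** *Let $D\ge k$. Suppose an observable score satisfies*
$$u_a\le D\big(\bar u_S+R_u(a,S\cup\{a\})\big)\tag{1}$$
*for all $u\in[0,\beta]^m$, all sets $S$ of size $k$, and all $a\notin S$. Then some rule has distortion at most $D$.*

The rule draws a committee $S$ against which no challenger has positive expected score, and returns a uniformly random member.

Under Plackett–Luce responses, $a$ is ranked first in $B$ with probability $q_u(a,B)=e^{u_a}/\sum_{b\in B}e^{u_b}$. Define
$$\varphi_k(t)=\frac{t(e^t+k)}{e^t-1}=t+\frac{(k+1)t}{e^t-1},\qquad L_k=\min_{t\ge0}\varphi_k(t),\qquad \Phi_k(v)=\max_{0\le t\le v}\varphi_k(t),$$
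with $\varphi_k(0)=k+1$.

**Proposition 4.2.** *The score $R_u(a,B)=\frac{L_k}{k}\big((k+1)q_u(a,B)-1\big)$ satisfies*
$$\bar u_S+R_u(a,S\cup\{a\})\ge u_a\min\Big\{\frac1k,\frac{L_k}{\Phi_k(u_a)}\Big\}.\tag{2}$$
*Consequently, $D_{\rm PL}(\beta,d)\le\max\{k,\Phi_k(\beta)/L_k\}$ for every $k\le d$.*

For $k=1$ we have $\varphi_1(t)=t\coth(t/2)$ and $L_1=2$. The score then uses only pairwise marginals, and we recover the maximal-lottery bound of [GHY25] in every response model. Since $\varphi_2>\varphi_1$, we have $L_2>2$; numerically, $L_2\approx2.74$. Thus two Plackett–Luce comparisons per labeler already beat $\beta/2$ for large $\beta$. For complete rankings, we take $k\approx\beta/\ln\beta$.

## 5 Discussion

Recording who gave each answer improves the worst-case guarantee only if something is known about how a labeler's answers are related. Even then, consistency is costly. A labeler who commits to one noisy ranking forces distortion of order $\beta/\ln\beta$, while fresh answers eventually remove the distortion.

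These results concern the limit of many labelers. We have not optimized sample size or running time. The polynomial scores may have large coefficients, and the committee lottery solves a linear program over all sets of size $k$. The exact optimum for each fixed $d\ge2$ in the two known response models also remains to be found.

## A Omitted proofs

We write $T_d$ and $U_d$ for the Chebyshev polynomials of the first and second kinds.

We use the Markov brothers' inequality. If $\psi$ has degree at most $K\ge1$ and $\max|\psi|=M$ on an interval of length $h$, then $|\psi'|\le2K^2M/h$ on that interval. It follows that, next to a maximizer, $|\psi|$ dominates a triangle of height $M$ and base $h/(2K^2)$. Hence
$$M\le4K^2\cdot(\text{average of }|\psi|\text{ on the interval}).\tag{3}$$

### A.1 Proofs of Lemma 4.1 and Proposition 4.2

*Proof of Lemma 4.1.* If $m\le k$, return a uniformly random alternative. Otherwise let $R=\mathbb E\,R_u$. For a distribution $\pi$ on sets of size $k$, put
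$$f_a(\pi)=\sum_{S\not\ni a}\pi(S)\,R(a,S\cup\{a\}).$$
Given a strictly positive probability vector $z$, take $\pi(S)\propto\prod_{b\in S}z_b$. Then
$$\sum_a z_af_a(\pi)\ \propto\sum_{|B|=k+1}\Big(\prod_{b\in B}z_b\Big)\sum_{a\in B}R(a,B)=0.$$
By continuity, $\min_\pi\sum_az_af_a(\pi)\le0$ for every probability vector $z$. The minimax theorem gives a $\pi$ with $f_a(\pi)\le0$ for all $a$.

If $a\in S$, then $u_a\le k\bar u_S\le D\bar u_S$. Combining this with (1), for any $\pi$ and $a$,
$$W(a)\le D\Big(\mathbb E_{S\sim\pi}\,\frac1k\sum_{b\in S}W(b)+f_a(\pi)\Big).$$

Under passive sampling, every list of $d$ pairs occurs with positive probability, independently of the labeler. So $R$ has a bounded, consistent estimate $\hat R$. The rule chooses $\pi$ to minimize the estimated value of $\max_af_a(\pi)$, and returns a uniform member of $S\sim\pi$. For this $\pi$ we have $\max_af_a(\pi)\le2\max|\hat R-R|$, whose expectation tends to zero. ∎

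*Proof of Proposition 4.2.* Write $v=u_a$, $w=\sum_{b\in S}u_b$ and $q=q_u(a,S\cup\{a\})$. Let $G$ be the left side of (2). Since $\sum_{b\in S}(e^{u_b}-1)\le e^w-1$,
$$q\ge\frac{e^v}{e^v+e^w+k-1}.$$

Suppose that $t=w-v\ge0$. Then $q\ge1/(k+e^t)$, so
$$(k+1)q-1\ge-t/\varphi_k(t)\ge-t/L_k.$$
Hence $G\ge(w-t)/k=v/k$.

Suppose instead that $t=v-w>0$. Since $t\le v$, we have $q\ge e^t/(e^t+k)$, so $(k+1)q-1\ge kt/\varphi_k(t)$. Hence $G\ge w/k+tL_k/\Phi_k(v)$. As $w+t=v$, this proves (2).

The event that $a$ beats all of $S$ involves $k$ comparisons, so the score is observable when $k\le d$. Lemma 4.1 now gives the distortion bound. ∎

We record some estimates for later use. Since $\varphi_k\ge\varphi_1$, and $t/(e^t-1)$ decreases from $1$,
$$2\le L_k\le k+1,\qquad \Phi_k(v)\le v+k+1.\tag{4}$$
Let $k$ be large and put $t_0=\ln k-1$. For $t\le t_0$ we have $\varphi_k(t)\ge kt_0e^{-t_0}=et_0$. For $t\ge t_0$ we have $\varphi_k(t)\ge t+kt_0e^{-t}\ge\ln(kt_0)+1$. The second bound is the smaller one, so
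$$L_k\ge\ln\big(k(\ln k-1)\big)+1.\tag{5}$$

### A.2 Proof of Theorem 3.3

**Upper bound.** Take $k=\lfloor\beta/(\ln\beta+2)\rfloor$. Then $k(\ln k-1)=(1-o(1))\beta$, so (5) gives $L_k\ge\ln\beta+1-o(1)$. Considering $t\le\beta/2$ and $t\ge\beta/2$ separately gives $\Phi_k(\beta)=\beta+o(1)$. Apply Proposition 4.2.

**Reducing rankings to moments.** Consider a labeler with a designated favorite $x$ and a random *type*. The type fixes $u_x$, and given the type her other utilities are i.i.d. Let $X$ be the probability, conditional on her type and on $\tau_x$, that a given other alternative beats $x$.

Under this conditioning, the other clocks are i.i.d. and continuous. Among any $j$ other alternatives, the number ahead of $x$ is therefore $\mathrm{Bin}(j,X)$. Their relative order is uniform and independent of that number. Hence the law of the ranking on $x$ and any $K$ other alternatives depends only on the first $K$ moments of $X$.

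We use two kinds of type.

- A *plain type* of level $\gamma$ has $u_x=\gamma$ and all other utilities $0$. Here $X$ is $Y_\gamma=1-e^{-\tau_x}$, which has density $e^\gamma(1-y)^{e^\gamma-1}$ and mean $\sigma(-\gamma)\le e^{-\gamma}$. In particular, $Y_0$ is uniform.
- A *decoy type* has parameters $c\ge g>0$ and $\theta\in[0,1]$. It has $u_x=c$. Each other utility is independently $c+g$ with probability $\theta$, and $0$ otherwise.

For a decoy type, $X$ is
$$X_\theta=\theta\big(1-\exp(-e^{c+g}\tau_x)\big)+(1-\theta)\big(1-e^{-\tau_x}\big),$$
and so
$$\mathbb E|X_\theta-\theta|\le\theta\,\sigma(-g)+(1-\theta)\,\sigma(-c)\le e^{-g}.\tag{6}$$
The next lemma turns this approximate control into exact matching.

**Lemma A.1.** *Let $Z\in[0,1]$ have a law that dominates $\eta>0$ times the uniform law. If $e^g\ge8K^4/\eta$ and $c\ge g$, then there is a distribution of $\theta$ for which $X_\theta$ and $Z$ have the same first $K$ moments.*

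*Proof.* The moment vector of $X_\theta$ is continuous in $\theta$, so these vectors have a compact convex hull. Suppose the moment vector of $Z$ lies outside it. Separation gives a polynomial $\psi$ of degree at most $K$ with $\mathbb E\psi(X_\theta)\ge0$ for every $\theta$ and $\mathbb E\psi(Z)<0$. Normalize so that $\max_{[0,1]}|\psi|=1$.

Then $\psi$ is $2K^2$-Lipschitz. By (6), $\psi\ge-\delta$ on $[0,1]$, where $\delta=2K^2e^{-g}\le\eta/(4K^2)<1$. So $\psi$ attains the value $+1$. The nonnegative function $\psi+\delta$ dominates the triangle used in (3), and therefore
$$\mathbb E\psi(Z)\ge\eta\int_0^1(\psi+\delta)-\delta\ge\frac{\eta}{4K^2}-\delta\ge0,$$
a contradiction. ∎

**Defining the instances.** Let $\beta$ be large, and set
$$m=\lceil\beta^2\rceil,\quad K=m-1,\quad \eta=\beta^{-2},\quad g=11\ln\beta,\quad c=\beta-g.$$
There are $m$ groups of mass $1/m$, and group $x$ has favorite $x$. In an *ordinary* group, a labeler is plain of level $0$ with probability $\eta$, and plain of level $\ln\beta$ otherwise. Let $Z$ be the corresponding variable $X$.

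Lemma A.1 applies, and gives a mixture of decoy types with exactly the same ranking law as an ordinary group. In $I_a$, group $a$ uses this mixture and all other groups are ordinary. The data have the same law in every $I_a$.

**Bounding distortion.** In $I_a$ we have $mW(a)=\beta-g$. Equality of first moments and (6) give
$$\mathbb E\theta\le\mathbb EZ+e^{-g}\le1/\beta+\eta+e^{-g}.$$
So for $b\ne a$,
$$mW(b)\le\ln\beta+\beta\,\mathbb E\theta\le\ln\beta+1+2/\beta.$$
By Lemma 3.1, the distortion is at least
$$\Big(\frac{\ln\beta+1+2/\beta}{\beta-11\ln\beta}+\frac1{\beta^2}\Big)^{-1}=\frac{\beta}{\ln\beta+1+o(1)}.\qquad∎$$

### A.3 Proof of Theorem 3.4

**Upper bound.** Take $k=\lfloor N/\ln^4N\rfloor$. By (4) and (5), the score $R$ of Proposition 4.2 satisfies (1) with some $D\ge k$ such that $D\le(1+o(1))\beta/\ln N$. Since $k$ may exceed $d$, we replace $R$ by an observable approximation.

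Let
$$P(j)=T_d\Big(\frac{k+1-2j}{k-1}\Big)\Big/\,T_d\Big(\frac{k+1}{k-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt k+1}{\sqrt k-1}\big)^d\ge\frac12e^{2d/\sqrt k}$. Thus $P(0)=1$, and $|P(j)|\le\varepsilon:=2e^{-2\ln^2N}$ for $1\le j\le k$.

Let $J$ count the members of $S$ that beat $a$, and define
$$\tilde R_u(a,S\cup\{a\})=\frac{L_k(k+1)}k\big(\mathbb E_uP(J)-\mathbb E_0P(J)\big).$$
Here $\mathbb E_0$ refers to zero utilities, under which $J$ is uniform on $\{0,\dots,k\}$. These scores sum to zero over a set of size $k+1$, because each position is occupied once. They are observable, because $P(J)$ has degree at most $d$ in the comparison outcomes. Replacing $P(j)$ by $\mathbf 1[j=0]$ gives back $R_u$.

Keep the notation $v,w,G$ from the proof of Proposition 4.2. Exponential laws with rates $1$ and $e^t$, for $t\ge0$, are within total variation distance $1-e^{-t}\le\min\{t,1\}$. So the laws of $J$ under $u$ and under $0$ are within $w+\min\{v,1\}$. Also, (2) and (4) give $G\ge\min\{v,1\}/k$ for $k\ge2$. With $\zeta=2(k+1)^2\varepsilon=o(1)$, it follows that
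$$|\tilde R_u-R_u|\le\zeta\,\frac{w+\min\{v,1\}}k\le\zeta(\bar u_S+G).$$
Therefore
$$\bar u_S+\frac{\tilde R_u}{1+\zeta}\ge\frac{1-\zeta}{1+\zeta}\,G.$$
Apply Lemma 4.1 to the score $\tilde R/(1+\zeta)$, with $D(1+\zeta)/(1-\zeta)$ in place of $D$.

**Lower bound.** If $\beta\le d^2$, use Theorem 3.3. So assume $\beta>d^2$, and put $K=2d$. A transcript of $d$ comparisons, even an adaptive one, mentions at most $K$ alternatives. It therefore suffices to match $K$ moments.

Fix $\eta\in(0,1/10)$ and set
$$h=\frac1{2K^2},\qquad\gamma_1=\ln\frac1h,\qquad\gamma_2=(2+\eta)\ln K.$$

**Claim A.2.** *For all sufficiently large $K$, every polynomial $\psi$ of degree at most $K$ that is nonnegative on $[0,1]$ satisfies*
$$\mathcal L(\psi):=(1-3\eta)\,\mathbb E\psi(Y_{\gamma_2})+\eta\,\mathbb E\psi(Y_{\gamma_1})+\eta\,\mathbb E\psi(Y_0)-(1-4\eta)\,\mathbb E\psi(Y_\beta)\ge0.$$

*Proof.* Let $I=\mathbb E\psi(Y_0)=\int_0^1\psi$, and let $A$ be the average of $\psi$ on $[0,h]$. By (3), $M=\max_{[0,1]}\psi\le4K^2I$. All $o(\cdot)$ terms below are uniform in $\psi$ and $\beta$.

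Let $r=\lceil\ln K\rceil$, and let $Q$ be the degree-$r$ Taylor polynomial of $\psi$ at $0$. Iterating the Markov brothers' inequality gives $|\psi^{(r+1)}|\le(2K^2)^{r+1}M$. So on $[0,h]$,
$$|\psi-Q|\le M/(r+1)!=o(I).$$
By (3), $\max_{[0,h]}|Q|\le4r^2(A+I)$, and hence $|Q'|\le8r^4(A+I)/h$ on $[0,h]$. It follows that
$$\psi(y)\ge\psi(0)-o(A+I)\qquad\text{for }0\le y\le h/r^5.$$

We now bound the three remaining expectations.

- We have $\Pr(Y_{\gamma_2}>h/r^5)\le2r^5K^{-\eta}=o(1)$. Since $\psi\ge0$, this gives $\mathbb E\psi(Y_{\gamma_2})\ge(1-o(1))\psi(0)-o(A+I)$.
- The density of $Y_{\gamma_1}$ on $[0,h]$ is at least $(1-h)^{1/h-1}/h\ge1/(eh)$. So $\mathbb E\psi(Y_{\gamma_1})\ge A/e$.
- Since $\beta>K^2/4$, we have $\mathbb E\psi(Y_\beta)\le\psi(0)+2K^2Me^{-\beta}=\psi(0)+o(I)$.

Together these give $\mathcal L(\psi)\ge(\eta-o(1))\psi(0)+(\eta/e-o(1))(A+I)\ge0$. ∎

**Defining the instances.** We have $\mathcal L(1)=3\eta$. By Claim A.2, no polynomial separates the moments of $\mathcal L/(3\eta)$ from the convex hull of $\{(y,\dots,y^K):0\le y\le1\}$. Thus, on polynomials of degree at most $K$, $\mathcal L$ is integration against a nonnegative measure $\rho$ on $[0,1]$ of mass $3\eta$.

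Let $Z$ have law $(\rho+\eta\cdot\mathrm{uniform})/(4\eta)$. This dominates one quarter of the uniform law. By Lemma A.1, a mixture of decoy types with $c=g=\ln(32K^4)$ matches its first $K$ moments.

Again take $m$ equal groups. In $I_a$, group $a$ is hidden and the others are ordinary.

- An ordinary group has plain types of levels $\gamma_2,\gamma_1,0$, with probabilities $1-3\eta,\eta,2\eta$.
- The hidden group has the plain type of level $\beta$ with probability $1-4\eta$, and the decoy mixture otherwise.

By the definition of $\mathcal L$, the variable $X$ has the same first $K$ moments in both kinds of group. For large $K$, all utilities lie in $[0,\beta]$.

**Bounding distortion.** We have $mW(a)\ge(1-4\eta)\beta$. For $b\ne a$ and large $K$,
$$mW(b)\le\gamma_2+4\eta\cdot2g\le(2+34\eta)\ln K.$$
Lemma 3.1 with $m\to\infty$ gives distortion at least $(1-4\eta)\beta/((2+34\eta)\ln(2d))$. Since $\eta$ was arbitrary, the theorem follows. ∎

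### A.4 Proof of Theorem 3.5

**Upper bound.** We follow the linearization argument of [GHY25], replacing the win rate by a polynomial in it. Let $r=\lfloor(d+3)/2\rfloor$, and define
$$F(t)=\int_0^{\tanh(t/2)}\frac{2\big(1-U_{r-1}(y)^2/r^2\big)}{1-y^2}\,dy.$$
Since $U_{r-1}(\pm1)^2=r^2$, the integrand is an even polynomial. So $F$ is odd, and it is a polynomial of degree at most $2r-3\le d$ in $\tanh(t/2)=2\sigma(t)-1$. The mean of $\sigma(u_a-u_b)^j$ is the probability that $a$ beats $b$ in all of $j$ repeated comparisons. Hence $R_u(a,\{a,b\})=F(u_a-u_b)$ is an observable score with $k=1$.

We have $F'(t)=1-U_{r-1}(\tanh(t/2))^2/r^2$. Put $\Lambda=2\ln r$. The standard bound $|U_{r-1}(y)|\le\min\{r,(1-y^2)^{-1/2}\}$ on $(-1,1)$ gives
$$\max\{0,1-e^{|t|-\Lambda}\}\le F'(t)\le1.$$
Let $F_0(v)$ be the integral of the left side from $0$ to $v$. It is concave on $v\ge0$, vanishes at $0$, and is at least $\Lambda-1$ for $v\ge\Lambda$. Therefore
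$$u_b+F(u_a-u_b)\ge F(u_a)\ge F_0(u_a)\ge u_a\,\frac{\Lambda-1}{\max\{\beta,\Lambda\}}.$$
Lemma 4.1 gives distortion at most $\max\{\beta,\Lambda\}/(\Lambda-1)$. Since $\Lambda=2\ln d-O(1)$, this is the claimed bound.

**Defining the instances.** Let $\gamma=2\ln(d\ln d)$. If $\beta\le\gamma$, the trivial lower bound of $1$ suffices. So assume $\beta>\gamma$, and put $p_*=\sigma(-\beta)$.

Map the $d+1$ extremal points of $T_d$ on $[-1,1]$ affinely to points $p_0,\dots,p_d$ of $[\sigma(-\gamma),1/2]$. Lagrange interpolation gives coefficients $c_j$ such that
$$\psi(p_*)=\sum_jc_j\psi(p_j)\qquad\text{whenever }\deg\psi\le d.$$
In particular, $\sum_jc_j=1$. Since $p_*$ lies outside the interval, the $c_j$ alternate in sign. Taking $\psi$ to be the rescaled $T_d$ gives, for large $d$,
$$\lambda:=\sum_j|c_j|=T_d(1+z),\qquad z=\frac{2(\sigma(-\gamma)-p_*)}{1/2-\sigma(-\gamma)}\le8e^{-\gamma}.$$
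Thus $\lambda\le\cosh(d\sqrt{2z})\le\cosh(4/\ln d)=1+o(1)$.

Write $c_j^\pm$ for the positive and negative parts of $c_j$. The probability measures
$$\nu=\frac2{\lambda+1}\sum_jc_j^+\delta_{p_j},\qquad\nu_*=\frac2{\lambda+1}\Big(\delta_{p_*}+\sum_jc_j^-\delta_{p_j}\Big)$$
have the same first $d$ moments.

Take $m$ equal groups. A labeler in group $x$ draws $p$, and has utility $\ln\frac{1-p}p$ for $x$ and $0$ for the rest. In $I_a$, group $a$ draws $p$ from $\nu_*$ and every other group draws it from $\nu$. Apart from the rule's own choices, the probability of any transcript from this labeler is a product of at most $d$ factors, each equal to $p$, $1-p$ or $1/2$. So the data have the same law in every $I_a$.

**Bounding distortion.** We have $mW(a)\ge2\beta/(\lambda+1)$, and $mW(b)\le\gamma$ for $b\ne a$. Lemma 3.1 with $m\to\infty$ gives distortion at least $(1-o(1))\beta/(2\ln d)$. ∎
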